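# BurstCert: Certifying Traffic Classifiers against Perturbations of Every Packet at a Log-Star Cost per Cell

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker can pad and delay every packet of a network flow and also insert dummy packets. Smoothing that adds independent noise of size $\sigma$ to each of $n$ packets can guarantee a per-packet radius of only about $\sigma/\sqrt n$. We show that the number of packets is the wrong measure of dimension for this problem.

We model a flow as a multiset of packets, each with a discrete tag and a fixed number of numerical fields. Divide the packet space into cells of side $\sigma$, let $n_c$ count the packets in cell $c$, and put $D=\sum_{c:\,n_c>0}4^{\log^* n_c}$. We introduce BurstCert, a smoothing mechanism that keeps every packet and moves each by at most $\sigma$. At constant classification margin, it certifies a simultaneous perturbation of all packets by $\Omega(\sigma/\sqrt D)$. If it may also edit $\kappa$ packets per occupied cell on average, it additionally certifies $\Omega(\kappa)$ insertions and deletions.

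The radius is optimal, including its log-star factor. Consider any black-box certifier with a fixed query budget that preserves the $\sigma$-robust predictions of every base model. Near every flow whose $D$ exceeds a constant, there is a flow at which this certifier achieves only $O(\sigma/\sqrt D)$, even against delays alone. The results are asymptotic and the constants are large.

## 1 Introduction

Attacks on learning-based traffic analysis combine padding, delay and packet insertion [1]. Randomized smoothing [2] offers provable protection by classifying many random modifications of the input and taking a vote. CertTA, by Yan et al. [3], brought this method to combined attacks. It samples $d$ of the $n$ packets and adds exponential noise to them.

Yan et al. identify the curse of dimensionality as a central obstacle: the certified perturbation per packet shrinks as flows grow. They ease it by choosing $d<n$, which discards packets. This leaves a basic question open. *If a certifier must preserve the information in a flow, how large a perturbation of all its packets can it certify?*

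For vectors, known lower bounds force a loss of $\sqrt n$ [4–6]. A flow has more structure than a vector, however. A classifier that sees only directions, lengths and times cannot tell which of two similar packets is which. Packets within a burst can therefore stand in for one another.

We determine how much this helps. A cell holding $n_c$ packets contributes $4^{\log^* n_c}$ dimensions instead of $n_c$, where $\log^*$ is the iterated logarithm. For $n$ packets spread evenly over $m$ cells, with a fixed query budget, the optimal radius is
$$
\Theta\!\left(\frac{\sigma}{\sqrt m\;2^{\log^*(n/m)}}\right),
$$
provided the denominator exceeds a constant. Optimality here refers to the worst case over flows within $O(\sigma)$ of the given one.

**Contributions.**

(i) *A certificate with log-star dependence on packet counts.* Theorem 1 gives an efficient smoothing mechanism with the radius above. One certificate covers padding, delay, the reordering that delay causes, insertion and deletion. Its size adapts to the input flow.

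(ii) *A matching limit for all black-box certifiers.* Theorem 2 applies to arbitrary adaptive algorithms that are sound and preserve robust predictions. For a fixed query budget, it matches both the perturbation radius and the insertion budget up to constants, at flows near the given one. The radius bound assumes that $D$ exceeds a constant and, when edits are allowed, that occupied cells hold at least $1000\kappa$ packets.

## 2 Problem Space and Motivation

**Independent Noise.** Take $n$ identical packets and add i.i.d. noise bounded by $\sigma$ to their times. The mean of the noisy times has standard deviation at most $\sigma/\sqrt n$. A base classifier that thresholds this mean can have $p_A\ge0.96$ and still be flipped by a common delay of $10\sigma/\sqrt n$. A better analysis of independent noise therefore cannot remove the factor $\sqrt n$.

**Packet Selection.** Suppose every packet is padded by $\Delta$. With noise scale $\sigma$, Theorem 1 of [3] certifies this attack only if $\Delta\le(\sigma/d)\ln\frac1{2(1-p_A)}$. A radius independent of $n$ then requires a bounded number of retained packets.

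Table 1: Comparison at a fixed classification margin.

| Method | Packets kept | Radius per packet | Insertions |
|---|---|---|---|
| Independent noise | all | $O(\sigma/\sqrt n)$ | none |
| CertTA [3] | $d$ | $O(\sigma/d)$ | $O(n/d)$ |
| BurstCert, $\kappa=0$ | all | $\Omega(\sigma/\sqrt{D_0})$ | none |
| BurstCert, $\kappa>0$ | all but $\kappa m$ | $\Omega(\sigma/\sqrt{D_\kappa})$ | $\Omega(\kappa)$ |

**Assumptions and Threat Model.** A packet is a point of $\Sigma\times\mathbb R^q$. Its tag, from a countable set $\Sigma$, holds the attributes that the attacker cannot change, such as direction. The first numerical field is the timestamp. The others, such as length, are scaled to comparable units. The distance between two packets is their $\ell_\infty$ distance if their tags agree, and infinite otherwise.

A flow is a finite multiset of packets. Sequence models read it in time order. We write $\tilde x\in B(x;\Delta,k)$ if some partial matching between $x$ and $\tilde x$ pairs packets at distance at most $\Delta$ and leaves at most $k$ packets unmatched in total. The attacker may output any flow in $B(x;\Delta,k)$. A substitution counts as two edits.

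The budget $\Delta$ bounds each packet's total lateness. It does not cover adding $\Delta$ to every inter-arrival time, since those delays accumulate.

**Design Goal.** A constant classifier is perfectly robust, so a radius is meaningful only together with an accuracy requirement. Fix $\sigma>0$ and $\kappa\ge0$. A *cell* is a tag together with a cube $\sigma j+[0,\sigma)^q$, where $j\in\mathbb Z^q$. Let $m(x)$ be the number of cells that $x$ occupies, and put
$$
\mathcal N(x)=B\big(x;\sigma,\kappa\,m(x)\big).
$$
We require that whenever the base classifier is constant on $\mathcal N(x)$, the certifier returns that prediction. The achievable radius is governed by the *effective dimension*
$$
D_\kappa(x)=\sum_{c:\,n_c>0}4^{\log^*(n_c/(\kappa+1))}.
$$

## 3 Workflow of BurstCert

BurstCert generates and uses a smoothing sample in four steps.

(i) At each point of a fine grid, it randomly estimates the number of nearby packets.

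(ii) It forms a histogram of the flow and shifts random amounts of mass between adjacent grid points, in proportion to these estimates.

(iii) It reconstructs a flow from the estimates and the noisy histogram alone.

(iv) It passes this flow to the base classifier, and the samples vote as usual.

Step (i) is the delicate one. The noise must be as large as the local packet count to hide an attack. It cannot be much larger, because only nearby packets may be moved. Yet a tiny delay can carry a large burst into the neighborhood and multiply the count by any factor. We therefore select a value between the counts of two nested neighborhoods. Making this choice stable costs the factor $2^{\log^*n_c}$.

## 4 Robustness Certification by BurstCert

Throughout, $C$ denotes a constant that depends only on $q$ and may change between occurrences. All classifiers are measurable.

### 4.1 Preliminaries

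Given a base classifier $f$ and a randomized smoothing function $\psi$, the smoothed classifier $g(x)$ returns the most likely value $y_A$ of $f(\psi(x))$. Its probability is $p_A$.

Let $T_0=1$, $T_{h+1}=2^{T_h}$ and $\log^*t=\min\{h\ge0:t\le T_h\}$. Then
$$
\log^*(st)\le\max\{\log^*s,\log^*t\}+1,\qquad 4^{\log^*t}\le C(1+t).
$$
Writing $n_c=(n/m)(n_cm/n)$ and summing over cells gives
$$
m\le D_\kappa(x)\le C\,m\,4^{\log^*(n/m)}\le Cn. \tag{1}
$$

We compare laws by the Hellinger distance $H(P,P')=\|\sqrt P-\sqrt{P'}\|_2$, and use three standard facts.

* **(H1)** $H$ is a metric bounded by $\sqrt2$. It dominates total variation and does not increase under common post-processing.
* **(H2)** For a two-stage experiment, $H^2\le H_1^2+\sup H_2^2$. Here $H_1$ compares the first stages and $H_2$ compares the conditional second stages. The supremum is over first-stage outcomes possible under both laws. In particular, $H^2$ is subadditive over independent components.
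* **(H3)** *Sampling with amplitudes* $\alpha\ge0$ means choosing $i$ with probability $\alpha(i)^2/\|\alpha\|_2^2$. The laws obtained from $\alpha$ and $\alpha'$ satisfy $H\le2\|\alpha-\alpha'\|_2/\|\alpha\|_2$.

### 4.2 Stable Smoothing Mechanism

A *score of order $h$* is a function $w:\mathbb Z\to[0,1]$ with maximum $1$, whose superlevel sets are intervals and whose support has at most $T_h$ points. The first lemma selects a point of the support stably. Its recursion follows private quasi-concave optimization [7, 8].

**Lemma 1.** *There are randomized rules $\mathrm{Sel}_h$ such that, for scores $w,w'$ of order $h$, the output $\mathrm{Sel}_h(w)$ always lies in the support of $w$, and*
$$
H\big(\mathrm{Sel}_h(w),\mathrm{Sel}_h(w')\big)\le C\,2^h\|w-w'\|_\infty .
$$

*Proof.* Write $\varepsilon=\|w-w'\|_\infty$. We construct rules with $H\le L_h\varepsilon$. For $h\le1$, sample with amplitudes $w$. By (H3), we can take $L_h=4$.

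For $h\ge2$, put $\eta=2^{-h/2-1}$. For $\ell\ge0$, let $\mu(\ell)$ be the largest value of $\min_I w$ over intervals $I$ of $4^\ell$ integers. This function is nonincreasing, and $\mu(0)=1$. Define
$$
\bar w(\ell)=\min\left\{1,\ \frac{\big(\min\{\mu(\ell),\,1-\mu(\ell+1)\}-\eta\big)_+}{1/2-\eta}\right\},
$$
with $\bar w(\ell)=0$ for $\ell<0$.

The superlevel sets of $\bar w$ are intervals, and $\bar w=1$ at the largest $\ell$ with $\mu(\ell)\ge1/2$. If $\bar w(\ell)>0$, then $4^\ell\le T_h$. The support thus has at most $T_{h-1}/2+1\le T_{h-1}$ points, so $\bar w$ is a score of order $h-1$. Moreover, $\|\bar w-\bar w'\|_\infty\le2\varepsilon/(1-2\eta)$.

Draw $\ell=\mathrm{Sel}_{h-1}(\bar w)$. Then sample $j\in4^\ell\mathbb Z$ with amplitudes
$$
\alpha(j)=\min\Big\{w(j),\ \Big(\max_{|i-j|\le4^\ell}w(i)-1+\eta\Big)_+\Big\}.
$$
The output lies in the support of $w$.

Since $\mu(\ell)>\eta$, the interval $\{w>\eta\}$ has at least $4^\ell$ points. It therefore contains a multiple $j$ of $4^\ell$ within $4^\ell$ of a maximizer of $w$, and there $\alpha(j)\ge\eta$. Since $\mu(\ell+1)<1-\eta$, the interval $\{w>1-\eta\}$ has fewer than $4^{\ell+1}$ points. Hence $\alpha$ has at most six nonzero entries.

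For any $\ell$ possible under both scores, (H3) bounds the second-stage distance by $2\sqrt{12}\,\varepsilon/\eta\le7\varepsilon/\eta$. By (H2), we can take $L_h=2L_{h-1}/(1-2\eta)+7/\eta$, that is,
$$
\frac{L_h}{2^h}=\frac1{1-2^{-h/2}}\cdot\frac{L_{h-1}}{2^{h-1}}+14\cdot2^{-h/2}.
$$
This sequence is bounded because $\sum_h2^{-h/2}<\infty$. □

For the rest of §4, rescale so that $\sigma=1365$, and use the grid $\Sigma\times\mathbb Z^q$. Write $x(c,r)$ for the number of packets within distance $r$ of the grid point $c$. We use the same notation for the mass of a nonnegative vector on the grid. Fix a parameter $\lambda\in\{0\}\cup[1,\infty)$, which will be of order $\kappa$.

**Lemma 2.** *For each grid point $c$, there is a discrete random estimate $a_c(x)\ge0$ that always satisfies*
$$
x(c,2)\le64a_c+\lambda,\qquad a_c\le x(c,7). \tag{2}
$$
*It has the following stability properties.*

*(a) If $\tilde x\in B(x;\Delta,0)$ and $\Delta\le1$, then $H(a_c(x),a_c(\tilde x))\le C\Delta\,2^{\log^*(x(c,8)/(\lambda+1))}$. The distance is zero if $x(c,8)=0$.*

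*(b) Inserting one packet changes the law of $a_c$ by at most $C/(\lambda+1)$ in $H$. The change is zero if the packet is farther than $7$ from $c$.*

*Proof.* Put $\lambda_0=(\lambda+1)/64$. For integers $j\ge1$, define
$$
r_j=\min\{r\ge0:\ 1+x(c,r)/\lambda_0\ge2^{j-r}\},\qquad
W(j)=\min\{2,(r_j-2)_+,(7-r_j)_+\}.
$$
We have $r_1\le1$, $r_j\le r_{j+1}\le r_j+1$ and $r_j\to\infty$. So some $r_j$ lies in $[4,5]$. Thus $W$ has maximum $2$, and its superlevel sets are intervals.

The set $J_h=\{j\ge1:\log^*j=h\}$ is an interval of at most $T_h$ integers, all larger than $h$. The estimate is produced in two stages.

1. Sample $h$ with amplitudes $\alpha(h)=\max_{j\in J_h}(W(j)-1)_+$. Their maximum is $1$.
2. The function $w=\min\{W,1\}\,\mathbf 1_{J_h}$ is now a score of order $h$. Draw $j=\mathrm{Sel}_h(w)$ and output $a_c=\lambda_0(2^{j-7}-1)_+$.

The chosen $j$ has $2<r_j<7$. The upper inequality gives $a_c\le x(c,7)$. The lower one gives
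$$
x(c,2)<\lambda_02^{j-2}\le32a_c+(\lambda+1)/2 .
$$
If $x(c,2)\ge1$, bounding $1/2$ by $x(c,2)/2$ yields (2). If $x(c,2)=0$, the first part of (2) is immediate.

For (a), note that $x(c,r)\le\tilde x(c,r+\Delta)$, and symmetrically. Hence $|r_j-\tilde r_j|\le\Delta$ and $\|W-\tilde W\|_\infty\le\Delta$. Every $j$ in either support satisfies $j\le7+\log_2(1+x(c,8)/\lambda_0)$. So only values $h\le h^*:=\log^*(x(c,8)/(\lambda+1))+C$ occur. The first stage costs at most $2\sqrt{h^*+1}\,\Delta$, and the second at most $C2^{h^*}\Delta$. If $x(c,8)=0$, both estimates are zero by (2).

For (b), let $\tilde x$ contain the extra packet, so that $\tilde r_j\le r_j$. For $\tilde r_j\le r<\min\{r_j,7\}$,
$$
2^{j-r}>1+x(c,r)/\lambda_0\ge2^{j-\tilde r_j}-1/\lambda_0 .
$$
This gives $(r-\tilde r_j)\,2^{j-7}\ln2\le1/\lambda_0$. Therefore $|W(j)-\tilde W(j)|\le C2^{-j}/(\lambda+1)$, which is at most $C2^{-h}/(\lambda+1)$ on $J_h$. These bounds are summable in the first stage, and they cancel the factor $2^h$ in the second. Finally, $W$ depends only on packets within distance $7$ of $c$. □

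We next add noise to a histogram. For a packet $p$ with the same tag as $c$, let $\chi_c(p)=\prod_i(1-|p_i-c_i|)_+$. For other tags, let $\chi_c(p)=0$. These weights sum to $1$ over $c$. The histogram is $\phi_c(x)=\sum_{p\in x}\chi_c(p)$.

For values $\xi_{c,i}$ on the grid edges $(c,c+e_i)$, define $(\operatorname{div}\xi)_c=\sum_i(\xi_{c,i}-\xi_{c-e_i,i})$. Let $U_{c,i}$ and $U_c$ be independent with density $\cos^2(\pi u/2)$ on $[-1,1]$. Put $\theta=1/(2q\cdot17^q)$. Draw the estimates $a_c$ independently, and set
$$
Y=\phi(x)+\operatorname{div}\xi+\zeta,\qquad \xi_{c,i}=\theta(a_c+\lambda)U_{c,i},\qquad \zeta_c=\lambda U_c .
$$
Let $\hat Y_c=Y_c$ if $|Y_c|>2\lambda$, and $\hat Y_c=0$ otherwise. The *sketch* of $x$ is $(a,\hat Y)$. By (2), it vanishes at grid points farther than $8$ from all packets, so only $O(m(x))$ entries need to be sampled.

**Lemma 3.** *If $\tilde x\in B(x;\Delta,0)$ and $\Delta\le1$, the sketches of $x$ and $\tilde x$ satisfy $H\le C\Delta\sqrt{D_\lambda(x)}$. If $\lambda\ge1$ and the flows differ by one packet, they satisfy $H\le C/\lambda$.*

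*Proof.* The square root of the density of $U$ is absolutely continuous on $\mathbb R$, and its derivative has $L^2$ norm $\pi/2$. Hence, for $b>0$,
$$
H(bU,\,bU+t)\le\pi|t|/(2b). \tag{3}
$$

Consider the first claim. A ball of radius $8$ meets at most $2^q$ cells, and each cell meets at most $C$ such balls centered on the grid. Lemma 2(a) and (H2) therefore bound the squared distance between the vectors of estimates by $C\Delta^2D_\lambda(x)$.

Now condition on a vector $a$ that is possible for both flows. Put $S(t)=\min\{1,(1-t)_+\}$. For packets with the tag of $c$, let
$$
F_{c,i}(p)=S(p_i-c_i)\prod_{l\ne i}(1-|p_l-c_l|)_+ ,
$$
and let $F_{c,i}(p)=0$ for other tags. Then $\chi_c=F_{c,i}-F_{c-e_i,i}$ for every $i$.

Move each packet to its new position one coordinate at a time. During its $i$th step, $F_{c,i}$ changes by at most $\Delta$. It changes only if the packet passes within distance $1$ of $c$, in which case the packet started within distance $2$. Summing over packets gives
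$$
\phi(\tilde x)-\phi(x)=\operatorname{div}v,\qquad |v_{c,i}|\le\Delta\,x(c,2)\le64\Delta(a_c+\lambda).
$$
The attack thus has the same effect as shifting $\xi$ by $v$. At most $Cm(x)$ entries of $v$ are nonzero, and by (3) each costs at most $C\Delta$. The conditional squared distance is at most $C\Delta^2m(x)$. Now (H2) and (1) prove the first claim.

One inserted packet affects at most $C$ estimates, each by $C/\lambda$. It changes $\phi$ by a vector of $\ell_1$ norm $1$. Viewed as a shift of $\zeta$, this costs at most $\pi/(2\lambda)$ by (3). □

### 4.3 Robustness Region Derivation

It remains to turn the sketch into a flow. The reconstruction must use only the sketch, so that Lemma 3 continues to apply.

**Lemma 4.** *There are a constant $C_1$ and a deterministic map from sketches to flows that sends every possible sketch of $x$ into $B(x;1365,\,C_1\lambda\,m(x))$.*

*Proof.* Let $V$ be the set of grid points within distance $8$ of the support of the sketch. Then $|V|\le Cm(x)$. Consider nonnegative vectors $\rho$ such that, for some $\xi'$ and $\zeta'$ and at every grid point $c$,
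$$
a_c\le\rho(c,8),\qquad \hat Y-\rho=\operatorname{div}\xi'+\zeta',\qquad |\xi'_{c,i}|\le\theta a_c,\qquad|\zeta'_c|\le4\lambda. \tag{4}
$$

The vector $\phi=\phi(x)$ satisfies (4). The first condition follows from (2). For the others, take $\xi'_{c,i}=\theta a_cU_{c,i}$. The remaining edge noise, the noise $\zeta$ and the thresholding contribute at most $\lambda$, $\lambda$ and $2\lambda$ to $\zeta'$.

The restriction of $\phi$ to $V$ also satisfies (4), because $\hat Y$ and $\operatorname{div}\xi'$ vanish outside $V$. Choose, by a fixed rule, a solution $\rho$ supported on $V$ with minimum total mass. This is a finite linear program, and its value is at most $n=|x|$.

We show that $\rho$ has enough mass near every nonempty sub-multiset $A$ of $x$. Define sets of grid points
$$
S_t=\{c:\operatorname{dist}(c,A)\le t\},\qquad Z_t=\{c:|\operatorname{dist}(c,A)-t|\le9\}.
$$
Subtracting the two instances of (4) gives $\phi-\rho=\operatorname{div}v+\zeta''$, with $|v_{c,i}|\le2\theta a_c$ and $|\zeta''_c|\le8\lambda$.

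Sum this identity over $S_t$, for $t\le30$. Only edges crossing the boundary of $S_t$ contribute to the divergence. Their total is at most $17^{-q}\sum a_c$, summed over those $c$ with $|\operatorname{dist}(c,A)-t|\le1$. Each $a_c$ is at most both $\phi(c,8)$ and $\rho(c,8)$. These balls lie in $Z_t$ and cover each grid point at most $17^q$ times. Hence
$$
\phi(S_t)\le\rho(S_t)+\min\{\phi(Z_t),\rho(Z_t)\}+C\lambda m(x).
$$

We have $|A|\le\phi(S_1)$, and $S_1,Z_{11}$ are disjoint subsets of $S_{30}$. Taking $t=11$ and then $t=30$ gives
$$
\begin{aligned}
|A|&\le\rho(S_{11})+\phi(Z_{11})+C\lambda m(x),\\
|A|+\phi(Z_{11})&\le\rho(S_{30})+\rho(Z_{30})+C\lambda m(x).
\end{aligned}
$$
Add these inequalities. Since $S_{11}$ and $Z_{30}$ are disjoint subsets of $S_{39}$, we obtain
$$
|A|\le\rho(S_{39})+C\lambda m(x). \tag{5}
$$

If $\lambda\ge1$, output $z=\lfloor\rho\rfloor$. Rounding loses at most $|V|$ mass, so (5) holds for $z$ with a larger constant. The deficiency form of Hall's theorem matches all but $C\lambda m(x)$ packets of $x$ to packets of $z$ within distance $39$. Since $|z|\le n$, no more than this number of packets of $z$ remain unmatched.

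If $\lambda=0$, then (4) forces $\rho$ to have total mass $n$. By (5) and the max-flow min-cut theorem, $x$ can be transported fractionally onto $\rho$ within distance $39$. Lemma 7 in §A rounds $\rho$, without access to $x$, to a flow in $B(x;35\cdot39,0)=B(x;1365,0)$. □

We now combine stability with reconstruction. We interpret $k/\kappa$ as $0$ if $k=0$, and as $\infty$ if $k>0=\kappa$.

**Theorem 1.** *For every $\sigma>0$ and $\kappa\ge0$, there is a smoothing function $\psi$ with the following properties.*

*(a) Every sample $\psi(x)$ lies in $\mathcal N(x)$. In particular, if $f$ is constant on $\mathcal N(x)$, then $g(x)=f(x)$ and $p_A=1$.*

*(b) For every $\tilde x\in B(x;\Delta,k)$,*
$$
H\big(\psi(x),\psi(\tilde x)\big)\le C\left(\frac{\Delta\sqrt{D_\kappa(x)}}{\sigma}+\frac k\kappa\right). \tag{6}
$$
*For any base classifier, $g(\tilde x)=g(x)$ whenever the right side is less than $p_A-1/2$.*

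*A sample takes polynomially many arithmetic operations and random draws, plus one linear program with $O(m(x))$ variables.*

*Proof.* Set $\lambda=\kappa/C_1$ if $\kappa\ge C_1$, and $\lambda=0$ otherwise. Let $\psi$ apply Lemma 4 to the sketch. This proves (a).

For (b), first move the matched packets, and then make the edits one at a time. We have $D_\lambda(x)\le CD_\kappa(x)$. Lemma 3 and (H1) give (6) when $\Delta\le\sigma/1365$ and either $k=0$ or $\kappa\ge C_1$. In the remaining cases, (6) follows from $H\le\sqrt2$ after enlarging $C$; moving the empty flow costs nothing. The probability of $y_A$ changes by at most $H$, so it stays above $1/2$ under the stated condition.

Each score in Lemma 2 has support of size $O(\log(n+2))$, and Lemma 1 only inspects the support. The rounding is also polynomial. □

**Long Flows.** Consider timing alone, with finitely many tags, $\kappa=0$ and duration at most $T$, where $T\ge\sigma$. Then $m=O(|\Sigma|T/\sigma)$. At constant margin, every packet may be delayed by
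$$
\Omega\!\left(\frac{\sigma^{3/2}}{\sqrt{|\Sigma|T}\;2^{\log^*n}}\right).
$$
For a fixed duration, the packet rate enters only through $\log^*n$.

**Packet Reordering.** Take a sequence over a finite alphabet $\Sigma$, use positions as timestamps, and let $\kappa=0$ and $1\le\sigma\le n$. A sorted smoothing sample is a rearrangement that displaces each packet by at most $2\sigma$ positions. At constant margin, the certificate allows every packet to be displaced by $\Omega\big(\sigma^{3/2}/(\sqrt{|\Sigma|n}\,2^{\log^*\sigma})\big)$ positions. By comparison, the window shuffle in Appendix C of [3], with window length $\sigma$, certifies an average displacement below $\sigma/n$.

## 5 Optimality among Black-Box Certifiers

### 5.1 Setup

A *$Q$-query certifier* is a randomized algorithm that receives a flow and makes at most $Q$ adaptive queries to a binary classifier $f$. It either abstains, or returns a label and a region containing its input. We impose two conditions.

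* **Soundness.** Each $f$ has an associated classifier $g_f$. On every input, the certifier returns a region on which $g_f$ somewhere differs from the returned label with probability at most $0.1$.
* **Faithfulness.** If $f$ is constant on $\mathcal N(x)$, then on input $x$ the certifier returns that constant with probability at least $0.9$.

BurstCert meets both conditions with $Q=11$. It abstains unless all eleven samples agree, and otherwise returns the region of Theorem 1 for $p_A=3/4$. A label of probability below $3/4$ is returned with probability at most $2(3/4)^{11}<0.1$.

**Theorem 2.** *There is a constant $C_*$, depending only on $q$, for which the following holds. Fix $\sigma>0$, $\kappa\ge0$, $Q\ge2$, a sound and faithful $Q$-query certifier, and a nonempty flow $x$. Say that the certifier* fails on $(u,\tilde u)$ *if, given $u$ and the constant classifier $f\equiv0$, it returns a region containing $\tilde u$ with probability at most $0.3$.*

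*(a) Suppose that every occupied cell of $x$ holds at least $1000\kappa$ packets, and that*
$$
\Delta_*:=C_*\,\sigma\,2^{\log^*Q}\sqrt{\frac{\ln Q}{D_\kappa(x)}}\le\sigma .
$$
*Then the certifier fails on a pair where $u\in B(x;40\sigma,0)$, $D_\kappa(u)\le CD_\kappa(x)$, and $\tilde u$ is obtained by delaying each packet of $u$ by an amount in $[0,\Delta_*]$.*

*(b) Put $k_*=820\,Q^2(\kappa+1)$. The certifier fails on a pair where $u\in B(x;40\sigma,k_*m(x))$ and $\tilde u$ is obtained by inserting at most $k_*$ packets into $u$.*

For fixed $Q$, part (a) matches the first term of (6), and part (b) matches the second when $\kappa\ge1$. Passing to a nearby flow is necessary. A certifier tailored to one flow $x$ could answer $f(x)$ throughout $B(x;\sigma,0)$.

### 5.2 Hiding a Delay in a Burst

Let $\nu_{\tilde u}(S)$ be the expected number of queries in a set $S$, on input $\tilde u$ with classifier $\mathbf 1_{\mathcal N(\tilde u)}$. Let $\nu^0_u(S)$ be the corresponding number on input $u$ with classifier $0$. Both measures have mass at most $Q$.

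**Lemma 5.** *If some $S\subseteq\mathcal N(\tilde u)$ satisfies $\nu_{\tilde u}(\mathcal N(\tilde u)\setminus S)+\nu^0_u(S)\le0.1$, then the certifier fails on $(u,\tilde u)$.*

*Proof.* Take $f=\mathbf 1_S$, and couple runs by using the same randomness. On input $\tilde u$, the runs with $f$ and $\mathbf 1_{\mathcal N(\tilde u)}$ differ with probability at most $0.1$. The run with $f$ therefore returns $1$ with probability at least $0.8$. Soundness forces $g_f(\tilde u)=1$.

On input $u$, the run with $f$ then returns label $0$ and a region containing $\tilde u$ with probability at most $0.1$. For the classifier $0$, this probability is at most $0.2$. Faithfulness bounds the probability of returning the other label by $0.1$. □

A *profile of size $N$* is a nondecreasing map $\tau:\{0,\dots,N-1\}\to\mathbb R$, which we think of as the times in a burst. A *cut* $a\in\{0,\dots,N\}$ is *$R$-valid* if $\tau(i)\le R$ for all $i<a$ and $\tau(i)\ge-R$ for all $i\ge a$. If each packet moves by at most $R$, the number of packets that end up before time $0$ is an $R$-valid cut.

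The next lemma encodes a small profile in a large one. It shrinks timing differences by $2^h$, while valid cuts remain decodable. The construction adapts the recursive hard instances of [8, 9].

**Lemma 6.** *Let $N_0\ge1$, $b\ge2$ and $h\ge0$ be integers. There is a size $N$ with $\log^*N\le h+\log^*(bN_0)+C$, and $N=N_0$ if $h=0$. There are also a random key $\omega$ from a finite set, an encoder $E_\omega$ from profiles of size $N_0$ to profiles of size $N$, and a decoder $\mathrm{Dec}_\omega$ of cuts, such that:*

*(a) $\|E_\omega\tau-E_\omega\tau'\|_\infty\le2^{-h}\|\tau-\tau'\|_\infty$ and $\|E_\omega\tau\|_\infty\le2^{-h}\|\tau\|_\infty+1$.*

*(b) Fix $\tau$, and let the cut $a$ be conditionally independent of $\omega$ given $E_\omega\tau$. With probability at least $1-4/b$, either $a$ is not $1$-valid for $E_\omega\tau$, or $\mathrm{Dec}_\omega(a)$ is $1$-valid for $\tau$.*

*Proof.* We first describe one step, with base $b$ and tolerance $R$, applied to a profile $\tau$ of size $N$. Choose $\omega$ uniformly from $\{0,\dots,b^N-1\}$. For $i$ in the same range, let $d(i)$ be the least $\ell\ge0$ with $\lfloor i/b^\ell\rfloor=\lfloor\omega/b^\ell\rfloor$. Define
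$$
\tau^+(\omega)=0,\qquad \tau^+(i)=\operatorname{sign}(i-\omega)\,\big(\tau(d(i)-1)+R\big)_+\quad(i\ne\omega).
$$
Since $d(i)$ is nondecreasing as $i$ moves away from $\omega$ on either side, $\tau^+$ is a profile. The map $\tau\mapsto\tau^+$ is $1$-Lipschitz, and $\|\tau^+\|_\infty\le\|\tau\|_\infty+R$.

Decode a cut $a^+$ as $a=\min d(i)$, taken over those $i\in\{a^+-1,a^+\}$ that are in range. Suppose $a^+$ is $2R$-valid. If $a>0$, then $\omega<a^+-1$ or $\omega>a^+$. Validity at $i=a^+-1$ or $i=a^+$, respectively, gives $\tau(d(i)-1)\le R$. Hence $\tau(a-1)\le R$.

So $a$ can fail to be $R$-valid only if $a<\ell_0$, where $\ell_0$ counts the entries of $\tau$ below $-R$. This requires the base-$b$ digit of $\omega$ in position $\ell_0-1$ to equal the corresponding digit of $a^+-1$ or of $a^+$.

However, $\tau^+$ vanishes wherever $d(i)\le\ell_0$. It therefore depends on $\omega$ only through $\lfloor\omega/b^{\ell_0}\rfloor$, and the digit in question is independent of $\tau^+$. If $a^+$ depends on $\omega$ only through $\tau^+$, the failure probability is at most $2/b$.

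Apply this step for $j=0,\dots,h-1$, with base $b2^j$, tolerance $2^j$ and independent keys. Divide the final profile by $2^h$, and decode in reverse order. This gives (a). Conditional on the earlier keys, the cut entering the decoder of step $j$ depends on that step's key only through its output profile. The failure probabilities therefore sum to at most $\sum_j2/(b2^j)\le4/b$, proving (b).

Finally, let $M_j$ be the larger of $b2^j$ and the size after $j$ steps. Then $M_{j+1}\le2^{M_j^2}$, so $4M_{j+1}^2\le2^{4M_j^2}$. This gives the bound on $N$. □

### 5.3 Proof of Theorem 2

Rescale so that $\sigma=1$. Group the cells of each tag into cubic *blocks* of side $40$. Suppose $x$ occupies $m_0$ blocks, with $n_\beta$ packets in block $\beta$.

*Proof of (a).* Put $C_3=1.2\cdot10^6$. For a sufficiently large constant $C_2$, define
$$
h_\beta=\Big(\log^*\frac{n_\beta}{\kappa+1}-\log^*Q-C_2\Big)_+,\quad
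\Gamma=\sum_\beta4^{h_\beta},\quad
\delta=\sqrt{\frac{C_3\ln Q}{\Gamma}},\quad
\varepsilon_\beta=2^{h_\beta}\delta .
$$
Each block contains $40^q$ cells, so $\Gamma\ge D_\kappa(x)/(40^q\,4^{\log^*Q+C_2})$. A suitable $C_*$ therefore ensures $2\delta\le\Delta_*\le1$.

**Step 1: Base profiles.** We choose a set of active blocks with weights $w_\beta$. Each active block receives two random parameters $s_\beta,t_\beta$, whose profiles satisfy $\|\tau_{s_\beta}-\tau_{t_\beta}\|_\infty\le\varepsilon_\beta$ and have norm at most $10$.

Let $K$ be the operator $(KF)(t)=\mathbb E[F(s)\mid t]$. Given one cut for each active block, let $G$ be the set of vectors $t$ for which the blocks with a $1$-valid cut carry at least $90\%$ of the weight. We arrange that, for every choice of cuts, the $L^2$ operator norm satisfies
$$
\|\mathbf 1_GK\|\le\frac1{20Q}. \tag{7}
$$

*Case A: some $\varepsilon_\beta\ge3$.* Then $h_\beta>0$. Make only this block active, with weight $1$. Let $N_0=1200Q^2$, and draw $s,t$ independently and uniformly from $\{0,\dots,N_0\}$. Let $\tau_t(i)$ be $i-t+\frac12$, clipped to $[-\frac32,\frac32]$. A cut is $1$-valid for at most three values of $t$. Thus $\|\mathbf 1_GK\|\le\sqrt{3/(N_0+1)}$, which gives (7).

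*Case B: every $\varepsilon_\beta<3$.* Make all occupied blocks active, with $w_\beta=\varepsilon_\beta^2/20000$. Use profiles of size $1$, with $\tau_t(0)=t$.

Independently for each block, divide $[-10,10]$ into $L=\lceil60/\varepsilon_\beta\rceil$ equal intervals, and draw $t_\beta$ uniformly from their midpoints. Obtain $s_\beta$ by one uniformly random step left or right, staying in place if the step would leave the range. This symmetric walk $K_\beta$ has eigenvalues $\cos(\pi j/L)$, for $0\le j<L$. Put $\gamma=\sin^2(\pi/L)$. Then $\gamma\ge4/L^2\ge20w_\beta$.

For either cut, the set $I$ of parameters for which it is valid has probability at most $0.6$. If $\|F\|_2=1$ and $F$ has variance $V$, then
$$
\|K_\beta F\|_2^2\le1-\gamma V,\qquad
\|\mathbf 1_IK_\beta F\|_2^2\le(\sqrt{0.6}+\sqrt V)^2\le0.7+7V .
$$
Writing $w=w_\beta\le0.05$ and using $e^{2w}-1\le2.2w$, we obtain
$$
\|e^{w\mathbf 1_I}K_\beta F\|_2^2\le1-\gamma V+2.2w(0.7+7V)\le e^{1.6w}.
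$$
The total weight is $60\ln Q$. Also, $\mathbf 1_G\le\exp\sum_\beta w_\beta(\mathbf 1_{I_\beta}-0.9)$. Operator norms multiply under tensor products, so
$$
\|\mathbf 1_GK\|\le e^{-0.1\cdot60\ln Q}=Q^{-6}\le\frac1{20Q}.
$$

**Step 2: The flows.** In each active block, apply Lemma 6 with $h=h_\beta$, $b=1600Q$ and an independent key. Let $N_\beta$ be the encoded size, and put $r_\beta=\lfloor n_\beta/N_\beta\rfloor$.

If $h_\beta=0$, then $N_\beta=1$ and $r_\beta\ge\max\{1,1000\kappa\}$. If $h_\beta>0$, then $\log^*N_\beta\le h_\beta+\log^*Q+C$. Taking $C_2$ large enough gives
$$
r_\beta\ge6C_3(\kappa+1)\,Q\,4^{h_\beta}. \tag{8}
$$

Define a flow $X_\omega(t)$ by first moving all packets to the centers of their blocks. In each active block, give $r_\beta$ packets the time offset $E_\omega\tau_{t_\beta}(i)$, for each index $i$. Give the leftover packets the offset $11$. All offsets lie in $[-11,11]$, so this flow occupies at most $24m_0$ cells.

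Set $\tilde u=X_\omega(t)$, and let $u$ be $X_\omega(s)$ with all times decreased by $\delta$. By Lemma 6(a), $\tilde u$ delays each packet of $u$ by an amount in $[0,2\delta]$. Every packet stays in its original block. Hence $u\in B(x;40,0)$ and $D_\kappa(u)\le CD_\kappa(x)$.

**Step 3: Decoding a query.** Given any flow $z$, count its packets in block $\beta$ that precede the block's central time. Divide by $r_\beta$, round to the nearest integer and truncate at $N_\beta$. This is the *extracted cut*. Decode these cuts using $\omega$, and let $G_z$ be the resulting set $G$.

Suppose $z\in\mathcal N(\tilde u)$, and fix a witnessing matching. Matched packets lie in the same block, and at most $24\kappa m_0$ packets are unmatched. Call a block *spoiled* if it contains at least $r_\beta/2$ unmatched packets.

The $1$-valid cuts of an encoded profile form an integer interval $[a_-,a_+]$. In an unspoiled block, the count differs by less than $r_\beta/2$ from a number in $[r_\beta a_-,r_\beta a_+]$. Its extracted cut is therefore valid.

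Spoiled blocks carry at most $5\%$ of the weight. This is immediate if $\kappa=0$. Otherwise, in Case B we have $r_\beta\ge1000\kappa4^{h_\beta}$ for every block, so
$$
\sum_{\text{spoiled}}4^{h_\beta}\le48m_0/1000\le0.05\,\Gamma .
$$
In Case A, $m_0\le\Gamma\le C_3\,4^{h_\beta}(\ln Q)/9$. By (8), the active block cannot be spoiled.

Now draw $z$ from $\nu_{\tilde u}/Q$, assigning any missing probability to the empty flow. The law of $z$ depends on the keys only through $\tilde u$. Condition on $t$ and on the keys of all other blocks, and apply Lemma 6(b). In any given block, a valid extracted cut decodes to an invalid cut with probability at most $1/(400Q)$.

By Markov's inequality, such blocks carry more than $5\%$ of the weight with probability at most $1/(20Q)$. Consequently,
$$
\mathbb E\,\nu_{\tilde u}\{z\in\mathcal N(\tilde u):t\notin G_z\}\le0.05. \tag{9}
$$

**Step 4: Separating the queries.** Only finitely many flows $u,\tilde u$ occur. Identify their query measures with densities relative to the sum of these measures. Take $S=\{z\in\mathcal N(\tilde u):\nu_{\tilde u}(z)\ge\nu^0_u(z)\}$. The quantity in Lemma 5 then equals
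$$
\int_{\mathcal N(\tilde u)}\min\{\nu_{\tilde u},\nu^0_u\}
\le\nu_{\tilde u}\{z\in\mathcal N(\tilde u):t\notin G_z\}
+\int\mathbf 1[t\in G_z]\sqrt{\nu_{\tilde u}(z)\,\nu^0_u(z)} .
$$
For fixed $\omega$, the flow $\tilde u$ depends only on $t$, and $u$ depends only on $s$. By (7) and Cauchy–Schwarz, the expectation of the last integral is at most
$$
\frac1{20Q}\int\sqrt{\mathbb E_t\,\nu_{\tilde u}(z)\;\mathbb E_s\,\nu^0_u(z)}\le0.05 .
$$
Together with (9), this shows that some $(\omega,s,t)$ satisfies the hypothesis of Lemma 5. □

*Proof of (b).* Put $r=\lceil40Q(\kappa+1)\rceil$, and draw each $t_\beta$ independently and uniformly from $\{0,\dots,20Q-1\}$. Let $\tilde u$ have $n_\beta+rt_\beta$ packets at the center of each occupied block. Choose an occupied block $\beta^*$ uniformly, and obtain $u$ by replacing $t_{\beta^*}$ with $0$. The two flows differ by at most $20Qr\le k_*$ packets, and $u\in B(x;40,k_*m(x))$.

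For a flow $z$ with $z_\beta$ packets in block $\beta$, let $\hat t_\beta(z)$ be the nearest integer to $(z_\beta-n_\beta)/r$. Take $S=\{z\in\mathcal N(\tilde u):\hat t_{\beta^*}(z)=t_{\beta^*}\}$.

Any $z\in\mathcal N(\tilde u)$ gives a wrong estimate in at most $2\kappa m_0/r$ blocks. Since $\tilde u$ is independent of $\beta^*$,
$$
\mathbb E\,\nu_{\tilde u}(\mathcal N(\tilde u)\setminus S)\le2Q\kappa/r\le0.05 .
$$
Since $(u,\beta^*)$ is independent of $t_{\beta^*}$, we also have $\mathbb E\,\nu^0_u(S)\le Q/(20Q)=0.05$. Lemma 5 applies to some outcome. □

## 6 Discussion and Related Work

**Certification for Traffic and Sequences.** BARS [10] and traffic-aware smoothing [11] certify perturbations of feature vectors, and RS-Del [12] certifies edits. CertTA [3] and hybrid smoothing [13] combine discrete and continuous perturbations. Time-slot histograms have been used as an empirically robust traffic representation [14]. To our knowledge, no earlier certificate retains all packets while achieving log-star dependence on their number in a fixed set of cells.

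**Transport and Invariance.** Adding noise along grid edges is due to Levine and Feizi [15], who use a fixed noise scale to certify 1-Wasserstein perturbations of images. Bounding the movement of every packet requires a locally chosen scale and a reconstruction argument, which Lemmas 2 and 4 supply. Schuchardt and Günnemann [16] use permutation invariance to enlarge certificates for Gaussian smoothing. With $q=3$, our theorems also apply to point clouds.

**Private Optimization.** The recursion in Lemma 1 comes from Beimel, Nissim and Stemmer [7]. Cohen et al. [8] showed that private quasi-concave optimization over $N$ candidates has error $\widetilde\Theta(2^{\log^*N})$, building on the lower-bound method of [9]. Theirs is the closest earlier result and the source of this growth rate. Lemmas 1 and 6 are versions of these ideas with no lower-order losses. Our contributions are the connection to certification, the mechanism for many interacting cells, and the lower bound that adds their contributions for arbitrary black-box certifiers.

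**Limitations.** We have not optimized the constants or run experiments. The gain requires many packets to share cells. If raw payloads give every packet a distinct tag, then $D_0=n$ and the usual square-root loss returns. The lower bound ranges over all flows in our model, including bursts with equal timestamps, and additional protocol constraints could permit larger radii. We do not claim that its dependence on $Q$ is tight.

## 7 Conclusion

For black-box certification with a fixed query budget, a cell of $n_c$ packets has effective dimension $4^{\log^*n_c}$. BurstCert attains the corresponding radius while keeping every packet. Under the conditions of Theorem 2, no sound and faithful certifier improves this radius by more than a constant factor throughout a neighborhood of a flow. Achieving the same dependence with practical constants remains open.

## A Supplementary Proof of Lemma 4

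The following rounding is in the style of algorithms for capacitated clustering [17]. We use the fact that the vertices of any finite connected graph can be listed so that consecutive vertices are at graph distance at most three [18]. Such a list can be computed from a spanning tree in polynomial time.

**Lemma 7.** *Suppose a flow $x$ can be transported fractionally onto a finitely supported measure $\rho$, with all mass moving at most $R$. From $\rho$ and $R$ alone, one can compute a flow in $B(x;35R,0)$ in polynomial time.*

*Proof.* Choose a maximal subset of the support of $\rho$ with pairwise distances greater than $4R$, and call its points centers. Move all mass to a nearest center. This moves mass by at most $4R$ and produces a measure $\rho'$.

Each center receives mass from some packet in the original transport. That packet's entire unit of mass lies within $2R$ of the center, so it is assigned to that center. Hence $\rho'\ge1$ at every center.

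Join two centers if their distance is at most $10R$. Each packet's mass now lies within $5R$ of the packet, and therefore in one component. Every component thus has integer total mass.

List the centers of a component as $c_1,\dots,c_l$, with consecutive distances at most $30R$. Put $s_i=\sum_{j\le i}\rho'(c_j)$, with $s_0=0$. Place $\lfloor s_i\rfloor-\lfloor s_{i-1}\rfloor$ packets at $c_i$.

This amounts to moving mass $s_i-\lfloor s_i\rfloor$ from $c_i$ to $c_{i+1}$. That amount is less than $1\le\rho'(c_i)$, so no mass needs to move twice. It is zero for $i=l$.

Composing the three transports gives a fractional perfect matching between $x$ and the output, with distances at most $R+4R+30R=35R$. Hall's theorem gives an integral matching with the same bound. □
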